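\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\aff}{aff}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\begin{document}

\title{A short proof of the improved convergence rates\\ for the multiobjective Frank-Wolfe method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives one short proof of the three convergence theorems of Gon\c{c}alves, Gon\c{c}alves and Melo for the multiobjective Frank-Wolfe method. For strongly convex objectives, these theorems give a linear rate when the limit point is in the relative interior of the feasible set, and the rate $\mathcal{O}(1/k^{q/(q-1)})$ when the set is $(\alpha,q)$-uniformly convex. On such a set they also give a linear rate ($q=2$) or the rate $\mathcal{O}(1/k^{q/(q-2)})$ ($q>2$) when the common descent slope stays away from zero. We rescale the Frank-Wolfe direction, in the analysis only, by the ratio of the error to the Frank-Wolfe gap. The textbook recursion behind the $\mathcal{O}(1/k)$ rate then holds with the diameter replaced by a length that shrinks with the error, and the textbook induction gives every rate. The proof does not distinguish full steps from short ones and invokes no outside result. It recovers the original bounds with their constants and sharpens them. In particular, the interior linear rate holds from the first iteration.
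\\[2mm]
{\bf keywords:} Frank-Wolfe method; multiobjective optimization; convergence rate; uniformly convex set.
\end{abstract}

\section{Introduction}

We consider the multiobjective problem
\begin{equation}\label{problem}
\min_{x\in\X}F(x)=(F_1(x),\ldots,F_m(x)).
\end{equation}
Here $\Y$ is a finite dimensional space with an inner product $\inner{\cdot}{\cdot}$ and an arbitrary norm $\|\cdot\|$, and $\X\subset\Y$ is a nonempty compact convex set of diameter $D$. Each $F_j$, $j\in\J:=\{1,\ldots,m\}$, is continuously differentiable near $\X$. The first condition below is assumed throughout, and the second only where stated.

\medskip\noindent
{\bf (A1)} There are constants $L_j$, with $L:=\max_jL_j>0$, such that
\[
0\le F_j(y)-F_j(x)-\inner{\nabla F_j(x)}{y-x}\le\frac{L_j}{2}\|y-x\|^2,\qquad\forall x,y\in\X,\ j\in\J.
\]
{\bf (A2)} The lower bound $0$ above can be replaced by $\frac{\mu}{2}\|y-x\|^2$ for some $\mu>0$.

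\medskip
The multiobjective Frank-Wolfe (M-FW) method for \eqref{problem} is due to Assun\c{c}\~ao, Ferreira and Prudente \cite{AFP}, who obtained the rate $\mathcal{O}(1/k)$ under {\bf (A1)}; see \cite{GF,CZTY} for later variants. For $m=1$, faster rates are known for interior solutions \cite{GM} and for curved feasible sets \cite{LP,GH,KAP}; see the survey \cite{survey}. Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} extended these rates to every $m$. Let $x^*$ be a limit point of the iterates $(x^k)_{k\in\N}$, and let $\tilde\theta(x):=\min_{\|z\|\le1}\max_{j\in\J}\inner{\nabla F_j(x)}{z}$. Their three settings are:
\begin{itemize}
\item[{\bf (S1)}] {\bf (A2)} holds and $B(x^*,R)\cap\aff(\X)\subset\X$ for some $R>0$;
\item[{\bf (S2)}] {\bf (A2)} holds and $\X$ is $(\alpha,q)$-uniformly convex;
\item[{\bf (S3)}] $\X$ is $(\alpha,q)$-uniformly convex and $c:=\inf_k|\tilde\theta(x^k)|>0$.
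\end{itemize}

The analysis in \cite{GGM} consists of six lemmas and three separate theorem proofs. Like the scalar analyses in \cite{KAP,survey,Pokutta}, it bounds the progress of an iteration by a minimum of two terms, one for full steps and one for short steps. It carries this minimum through the estimates and obtains the sublinear rates from a lemma on nonlinear recurrences, \cite[Lemma~2.21]{survey}. Setting {\bf (S1)} is treated differently: an asymptotic result of \cite{AFP} shows that the iterates converge, and an argument by contradiction excludes full steps near $x^*$.

Our goal is a single proof that needs none of these steps. Let $h_k$ be the error, $g_k$ the Frank-Wolfe gap and $d^k$ the direction. We compare the step taken by the method with the trial steps $t(h_k/g_k)d^k$ and obtain
\begin{equation}\label{key}
h_{k+1}\le(1-t)h_k+\frac{t^2}{2}L\rho_k^2\quad\forall t\in[0,1],\qquad\text{where }\ \rho_k:=\frac{h_k}{g_k}\|d^k\|.
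\end{equation}
This is the classical Frank-Wolfe recursion \cite{Jaggi} with $\rho_k$ in place of $D$. In each setting, $L\rho_k^2\le Kh_k^{1-\beta}$ with $K$ and $\beta$ as in Table~\ref{table}. The resulting bound on $h_{k+1}$ is nondecreasing in $h_k$, so an induction hypothesis can be substituted into it directly.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
{\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Setting & Result in \cite{GGM} & $K$ & $\beta$ & Rate\\ \hline
{\bf (S1)} & Theorem 6 & $LD^2/(2\mu R^2)$ & $0$ & linear\\ \hline
{\bf (S2)} & Theorem 8 & $L\,[2/(\alpha^2\mu)]^{1/q}$ & $1-1/q$ & $\mathcal{O}(1/k^{q/(q-1)})$\\ \hline
{\bf (S3)} & Theorem 9 & $L\,[2/(\alpha c)]^{2/q}$ & $1-2/q$ & linear if $q=2$, else $\mathcal{O}(1/k^{q/(q-2)})$\\ \hline
\end{tabular}}
\caption{Constants and rates in the three settings.}\label{table}
\end{table}

The elementary estimates that we combine are known in substance, and each is credited where it appears. The closest earlier unification is that of Pe\~na \cite{Pena} for $m=1$, whose growth properties are close relatives of our bound on $\rho_k$. The proof of \cite[Theorem~1]{Pena} also passes through a minimum of two terms and a recurrence lemma. Wirth, Pe\~na and Pokutta \cite{WPP} combine growth properties with predetermined stepsizes, and our values of $t$ have the same form as those stepsizes. Our contribution is the use of \eqref{key}, which reduces all three settings to the classical induction.

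Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} states the algorithm and proves \eqref{key}. Section~\ref{sec:main} proves the rates and matches them with the statements of \cite{GGM}. Section~\ref{sec:ex} evaluates the bounds on two examples, and Section~\ref{sec:final} concludes.

\section{Preliminary material}\label{sec:prelim}

We write $\N=\{0,1,\ldots\}$, $B(x,R)$ for the closed ball of center $x$ and radius $R$, $\aff(\X)$ for the affine hull of $\X$, and $E$ for the linear subspace parallel to $\aff(\X)$. Thus a radius $R$ as in {\bf (S1)} exists exactly when $x^*$ is in the relative interior of $\X$.

For $\alpha>0$ and $q\ge2$, the set $\X$ is called \emph{$(\alpha,q)$-uniformly convex} if
\begin{equation}\label{UC}
x+\gamma(y-x)+\gamma(1-\gamma)\frac{\alpha}{2}\|y-x\|^qz\in\X
\end{equation}
whenever $x,y\in\X$, $\gamma\in[0,1]$ and $\|z\|\le1$. If such a set has two distinct points, then it contains a ball, and so $E=\Y$.

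\section{The M-FW algorithm and basic properties}\label{sec:alg}

This section recalls the method and derives \eqref{key}.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf M-FW algorithm} \cite{AFP,GGM}. Choose $x^0\in\X$. For $k=0,1,\ldots$:
\begin{itemize}
\item[(1)] Pick $p^k\in\argmin_{y\in\X}\max_{j\in\J}\inner{\nabla F_j(x^k)}{y-x^k}$, and call the optimal value $\theta^{FW}(x^k)$. Put $d^k:=p^k-x^k$ and $g_k:=-\theta^{FW}(x^k)\ge0$.
\item[(2)] Stop if $g_k=0$.
\item[(3)] Put $\gamma_k:=\min\{1,\,g_k/(L\|d^k\|^2)\}$ and $x^{k+1}:=x^k+\gamma_kd^k$.
\end{itemize}
\end{minipage}}

\medskip
As in \cite{GGM}, we assume that the method does not stop, so that $g_k>0$ and $d^k\ne0$ for all $k$. Define
\[
\ell_k(w):=\min_{j\in\J}\inner{-\nabla F_j(x^k)}{w},\qquad
\sigma_k:=\max\{\ell_k(z):z\in E,\ \|z\|\le1\}\ge0.
\]
When $\X$ is uniformly convex we have $E=\Y$, and hence $\sigma_k=|\tilde\theta(x^k)|$. As a minimum of linear functions, $\ell_k$ is positively homogeneous and superadditive. Step~(1) says that
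\begin{equation}\label{oracle}
\ell_k(y-x^k)\le\ell_k(d^k)=g_k,\qquad\forall y\in\X.
\end{equation}

We begin with the standard descent inequality, in which we leave the stepsize free.

\begin{lemma}\label{lem:descent}
For all $k\in\N$, $j\in\J$ and $\gamma\in[0,1]$,
\[
F_j(x^{k+1})\le F_j(x^k)-\gamma g_k+\frac L2\gamma^2\|d^k\|^2.
\]
\end{lemma}
\begin{proof}
For $\gamma=\gamma_k$ this follows from {\bf (A1)} and $\inner{\nabla F_j(x^k)}{d^k}\le-g_k$. Moreover, $\gamma_k$ minimizes the right-hand side over $[0,1]$.
\end{proof}

Since $L\gamma_k\|d^k\|^2\le g_k$, iteration $k$ lowers every $F_j$ by at least $\gamma_kg_k/2>0$. Fix a limit point $x^*$ of $(x^k)_{k\in\N}$. By continuity, the error
\[
h_k:=\min_{j\in\J}\,[F_j(x^k)-F_j(x^*)],
\]
denoted by $\hat h(x^k)$ in \cite{GGM}, is positive for all $k$. Subtracting $F_j(x^*)$ in Lemma~\ref{lem:descent} and minimizing over $j$ gives
\begin{equation}\label{descent}
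h_{k+1}\le h_k-\gamma g_k+\frac L2\gamma^2\|d^k\|^2,\qquad\forall\gamma\in[0,1].
\end{equation}

The next lemma records what we need from the convexity of $F$; compare \cite[Lemmas~3 and~4]{GGM}.

\begin{lemma}\label{lem:convex}
For all $k\in\N$, we have $h_k\le\ell_k(x^*-x^k)\le g_k$. Under {\bf (A2)}, also $\sigma_k\ge\sqrt{2\mu h_k}$.
\end{lemma}
\begin{proof}
By {\bf (A1)}, $\inner{-\nabla F_j(x^k)}{x^*-x^k}\ge F_j(x^k)-F_j(x^*)\ge h_k$ for each $j$. Together with \eqref{oracle}, this gives the first claim. Under {\bf (A2)}, with $s:=\|x^*-x^k\|>0$, the same estimate becomes
\[
\sigma_ks\ge\ell_k(x^*-x^k)\ge h_k+\frac\mu2s^2\ge s\sqrt{2\mu h_k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
Inequality \eqref{key} holds for all $k\in\N$. In particular, $h_k\le LD^2/2$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Since $h_k\le g_k$, we may take $\gamma=th_k/g_k$ in \eqref{descent}, which gives \eqref{key}. For the second claim, take $t=1$ and use $\rho_k\le\|d^k\|\le D$.
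\end{proof}

\section{Improved convergence rates}\label{sec:main}

We first bound $\rho_k$ using the geometry of $\X$. For this purpose, an interior limit point acts as uniform convexity with exponent $1$. Inequality \eqref{scaling} below is known as a scaling inequality. For $m=1$, see \cite{GM,survey} in case (i) and \cite{GH,KAP,Pena} in case (ii). For general $m$, case (ii) is in \cite[Lemma~7]{GGM} with $\alpha/4$ in place of $\alpha/2$.

\begin{lemma}\label{lem:geometry}
We have $a\sigma_k\rho_k^{\nu}\le h_k$ for all $k\in\N$ in each of the following cases:
\begin{itemize}
\item[(i)] $B(x^*,R)\cap\aff(\X)\subset\X$ and $(a,\nu)=(R/D,1)$;
\item[(ii)] $\X$ is $(\alpha,q)$-uniformly convex and $(a,\nu)=(\alpha/2,q)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $(h_k/g_k)^\nu\le h_k/g_k$, it suffices to show that
\begin{equation}\label{scaling}
a\sigma_k\|d^k\|^\nu\le g_k.
\end{equation}
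Let $z$ attain the maximum defining $\sigma_k$. In case (i), apply \eqref{oracle} to $y=x^*+Rz\in\X$. Superadditivity and Lemma~\ref{lem:convex} give
\[
g_k\ge\ell_k(x^*-x^k)+R\sigma_k\ge R\sigma_k\ge a\sigma_k\|d^k\|.
\]
In case (ii), apply \eqref{oracle} to $y=x^k+\gamma d^k+\gamma(1-\gamma)a\|d^k\|^qz$, which is in $\X$ for $\gamma\in(0,1)$ by \eqref{UC}. This gives
\[
g_k\ge\gamma g_k+\gamma(1-\gamma)a\sigma_k\|d^k\|^q.
\]
Subtract $\gamma g_k$, divide by $1-\gamma$, and let $\gamma\to1$.
\end{proof}

We can now prove all the rates together.

\begin{theorem}\label{thm:main}
Assume {\bf (A1)} and one of {\bf (S1)}--{\bf (S3)}, and take $K$ and $\beta$ from Table~\ref{table}. If $\beta=0$, then
\begin{equation}\label{linear}
h_{k+1}\le\max\left\{\frac12,\,1-\frac1{2K}\right\}h_k,\qquad\forall k\in\N,
\end{equation}
and in {\bf (S1)} this factor equals $1-\mu R^2/(LD^2)$. If $\beta>0$, then
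\begin{equation}\label{sublinear}
h_k\le
\begin{cases}
LD^2/2^k, & 1\le k\le k_0,\\[1mm]
\left(\dfrac{2K}{2+\beta(k-k_0)}\right)^{1/\beta}, & k\ge k_0,
\end{cases}
\end{equation}
where $k_0$ is the least integer $k\ge1$ with $LD^2/2^k<K^{1/\beta}$.
\end{theorem}
\begin{proof}
We have $\sigma_k\ge\sqrt{2\mu h_k}$ in {\bf (S1)} and {\bf (S2)}, and $\sigma_k\ge c$ in {\bf (S3)}. So in every setting Lemma~\ref{lem:geometry} gives
\[
L\rho_k^2\le L\left(\frac{h_k}{a\sigma_k}\right)^{2/\nu}\le Kh_k^{1-\beta}.
\]
As $\beta<1$, it follows from \eqref{key} that, for $t\in[0,1]$ and $b>0$,
\begin{equation}\label{rule}
h_k\le b\ \text{ and }\ tK\le b^\beta\quad\Longrightarrow\quad
h_{k+1}\le(1-t)b+\frac{t^2}{2}Kb^{1-\beta}\le\left(1-\frac t2\right)b.
\end{equation}

If $\beta=0$, the choice $b=h_k$, $t=\min\{1,1/K\}$ gives \eqref{linear}. In {\bf (S1)} we have $\mu\le L$ and $2R\le D$, so $K\ge2$ and the factor is as stated.

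Let $\beta>0$. Start from $h_1\le LD^2/2$ and apply \eqref{rule} with $b=LD^2/2^k$ and $t=1$ for $1\le k<k_0$. This proves the first line of \eqref{sublinear}. For $k\ge k_0$, put $t_k:=2/(2+\beta(k-k_0))$ and $b_k:=(Kt_k)^{1/\beta}$, so that the second line reads $h_k\le b_k$. It holds at $k_0$ by the first line and the definition of $k_0$. If it holds at $k$, then \eqref{rule} gives
\[
h_{k+1}\le\left(1-\frac{t_k}2\right)b_k\le e^{-t_k/2}\,b_k\le\left(1+\frac{\beta t_k}{2}\right)^{-1/\beta}b_k=b_{k+1}.\qedhere
\]
\end{proof}

Each theorem of \cite{GGM} also contains an estimate for the optimality measure $g_k=|\theta^{FW}(x^k)|$. These estimates need only {\bf (A1)}.

\begin{theorem}\label{thm:gap}
Under {\bf (A1)}, for all $k\ge n\ge1$,
\begin{equation}\label{sums}
\sum_{i=n}^k\min\left\{g_i,\frac{g_i^2}{L\|d^i\|^2}\right\}\le2h_n
\qquad\text{and}\qquad
\sum_{i=n}^kg_i^2\le2LD^2h_n.
\end{equation}
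\end{theorem}
\begin{proof}
Consider \eqref{descent} at an index $i\ge1$. The choice $\gamma=\gamma_i$ gives $\gamma_ig_i\le2(h_i-h_{i+1})$, and $\gamma_ig_i$ is the minimum in \eqref{sums}. The choice $\gamma=1$ and Lemma~\ref{lem:key} give $g_i\le h_i+LD^2/2\le LD^2$. Hence $\gamma=g_i/(LD^2)$ is allowed, and it gives $g_i^2\le2LD^2(h_i-h_{i+1})$. Now sum over $i$ and use $h_{k+1}>0$.
\end{proof}

We close the section with two remarks. The first checks that the theorems of \cite{GGM} follow with their exact constants. The second gives an extension.

\begin{remark}
(i) Theorem~6 of \cite{GGM} assumes {\bf (S1)} with $R=2r$. It asserts the contraction factor $1-\mu r^2/(LD^2)$ once the iterates remain in $B(x^*,r)$. Theorem~\ref{thm:main} gives the smaller factor $1-4\mu r^2/(LD^2)$ for all $k\ge0$. The other assertion of that theorem is the second inequality in \eqref{sums}. Its derivation in \cite{GGM} uses $\gamma_i<1$, which is established there only near $x^*$. The proof above covers the whole stated range of indices.

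(ii) An $(\alpha,q)$-uniformly convex set is also $(\alpha/2,q)$-uniformly convex. Theorems~8 and~9 of \cite{GGM} consist of the first inequality in \eqref{sums} and of Theorem~\ref{thm:main} applied with $\alpha/2$ in place of $\alpha$. To see this, note that
\[
k_0=\max\{\lfloor\log_2Q\rfloor+2,\,1\},\qquad Q:=\frac{LD^2}{2K^{1/\beta}}.
\]
In {\bf (S2)} the replacement gives $K=L[8/(\alpha^2\mu)]^{1/q}$, so $Q$ and the second line of \eqref{sublinear} become
\[
Q=\frac{D^2}{2}\left(\frac{\alpha^2\mu}{8L}\right)^{\frac1{q-1}},\qquad
h_k\le\left(\frac{8}{\alpha^2\mu}\right)^{\frac1{q-1}}\left(\frac{2qL}{2q+(q-1)(k-k_0)}\right)^{\frac q{q-1}}.
\]
In {\bf (S3)} it gives $K=L/(2\zeta)$, where $\zeta:=(\alpha c)^{2/q}/2^{(4+q)/q}$. For $q=2$ the factor in \eqref{linear} is $\max\{1/2,1-\zeta/L\}$, and for $q>2$ we get
\[
Q=\left(\frac{2D^{q-2}\zeta^{q/2}}{L}\right)^{\frac2{q-2}},\qquad
h_k\le\left(\frac{qL}{\zeta[2q+(q-2)(k-k_0)]}\right)^{\frac q{q-2}}.
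\]
These are the bounds and the indices $k_0$ stated in \cite{GGM}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true when $h_k$ is replaced by the merit function of \cite{TFY},
\[
u_k:=\max_{y\in\X}\min_{j\in\J}\,[F_j(x^k)-F_j(y)]\ge h_k.
\]
Indeed, Lemma~\ref{lem:descent} gives \eqref{descent} for $u_k$. The proof of Lemma~\ref{lem:convex}, with a maximizer $y$ in place of $x^*$, gives $u_k\le g_k$ and, under {\bf (A2)}, $\sigma_k\ge\sqrt{2\mu u_k}$. Inequality \eqref{scaling} does not involve $h_k$, and the rest of the proof uses only these facts.

Under {\bf (A2)}, the midpoint $y$ of $x^k$ and $x^*$ satisfies
\[
F_j(y)+\frac\mu8\|x^k-x^*\|^2\le\frac{F_j(x^k)+F_j(x^*)}{2}\le F_j(x^k),\qquad\forall j\in\J,
\]
so $\|x^k-x^*\|^2\le8u_k/\mu$. Hence the iterates converge to $x^*$ at a geometric rate in {\bf (S1)}, and at the rate $\mathcal{O}(1/k^{q/(2(q-1))})$ in {\bf (S2)}. The latter exponent is twice the one in \cite[Remark~3]{GGM}.
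\end{remark}

\section{Illustrative examples}\label{sec:ex}

We evaluate the bounds on two problems from \cite[Section~5]{GGM}. In both, $\X$ is the Euclidean unit disc, so $(\alpha,q)=(1,2)$ and $D=2$.

First let $F_j(x)=\frac12\|x-w_j\|_2^2$ with $w_1,w_2\in\R^2$. Then {\bf (S2)} holds with $L=\mu=1$, $K=\sqrt2$, $\beta=1/2$ and $k_0=2$. For $k\ge2$, Theorem~\ref{thm:main} gives $h_k\le32/(k+2)^2$, whereas \cite[Theorem~8]{GGM} gives $h_k\le128/(k+3)^2$.

Next let $F(x)=\frac12\big((x_1+1.1)^2,(x_1+1.3)^2\big)$, for which $L=1$ and {\bf (A2)} fails. The direction $z=(-1,0)$ shows that $\sigma_k\ge0.1$, so {\bf (S3)} holds with $c\ge0.1$ and $K\le20$. Theorem~\ref{thm:main} gives $h_{k+1}\le\frac{39}{40}h_k$, whereas \cite[Theorem~9]{GGM} gives the factor $\frac{79}{80}$ from the same estimate of $c$.

\section{Conclusion}\label{sec:final}

The improved rates of the M-FW algorithm follow from the same recursion and induction as the classical $\mathcal{O}(1/k)$ rate, once the diameter is replaced by the rescaled length $\rho_k$. The three settings of \cite{GGM} differ only in the bound they provide for this length.

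\begin{thebibliography}{99}

\bibitem{AFP}
P.~B. Assun\c{c}\~ao, O.~P. Ferreira, and L.~F. Prudente.
Conditional gradient method for multiobjective optimization.
\emph{Comput. Optim. Appl.}, 78:741--768, 2021.

\bibitem{survey}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari, and S.~Pokutta.
Conditional gradient methods. arXiv:2211.14103, 2022.

\bibitem{CZTY}
W.~Chen, Y.~Zhao, L.~Tang, and X.~Yang.
A tight surrogate-based adaptive step size for the multiobjective conditional gradient method. arXiv:2609.21831, 2026.

\bibitem{GH}
D.~Garber and E.~Hazan.
Faster rates for the Frank-Wolfe method over strongly-convex sets.
In \emph{Proc. ICML}, 2015.

\bibitem{GF}
A.~G. Gebrie and E.~H. Fukuda.
Adaptive generalized conditional gradient method for multiobjective optimization. arXiv:2404.04174, 2024.

\bibitem{GGM}
D.~S. Gon\c{c}alves, M.~L.~N. Gon\c{c}alves, and J.~G. Melo.
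Improved convergence rates for the multiobjective Frank-Wolfe method. arXiv:2406.06457, 2024. Results are numbered as in the June 2024 version.

\bibitem{GM}
J.~Gu\'elat and P.~Marcotte.
Some comments on Wolfe's `away step'.
\emph{Math. Program.}, 35:110--119, 1986.

\bibitem{Jaggi}
M.~Jaggi.
Revisiting Frank-Wolfe: projection-free sparse convex optimization.
In \emph{Proc. ICML}, 2013.

\bibitem{KAP}
T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta.
Projection-free optimization on uniformly convex sets.
In \emph{Proc. AISTATS}, 2021. arXiv:2004.11053.

\bibitem{LP}
E.~S. Levitin and B.~T. Polyak.
Constrained minimization methods.
\emph{USSR Comput. Math. Math. Phys.}, 6(5):1--50, 1966.

\bibitem{Pena}
J.~F. Pe\~na.
Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, version of May 2023.

\bibitem{Pokutta}
S.~Pokutta.
Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.

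\bibitem{TFY}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
New merit functions for multiobjective optimization and their properties. arXiv:2010.09333, 2020.

\bibitem{WPP}
E.~Wirth, J.~Pe\~na, and S.~Pokutta.
Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096, 2023.

\end{thebibliography}

\end{document}
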